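\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[ruled]{algorithm2e}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\reals}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mB}{\mathbb{B}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\cX}{\mathcal{X}}\newcommand{\cU}{\mathcal{U}}\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}\newcommand{\cH}{\mathcal{H}}\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}\newcommand{\cC}{\mathcal{C}}
\newcommand{\ba}{\bm{a}}\newcommand{\bb}{\bm{b}}\newcommand{\be}{\bm{e}}
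\newcommand{\bg}{\bm{g}}\newcommand{\bh}{\bm{h}}\newcommand{\bl}{\bm{\ell}}
\newcommand{\bn}{\bm{n}}\newcommand{\bs}{\bm{s}}\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}\newcommand{\bw}{\bm{w}}\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}\newcommand{\bz}{\bm{z}}\newcommand{\bc}{\bm{m}}
\newcommand{\bxi}{\bm{\xi}}

\title{Non-Stationary Bandit Convex Optimization: The Minimax Regret of Two-Point Feedback for Every Comparator Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax dynamic regret of bandit convex optimization with two-point feedback against an arbitrary class $\cU$ of comparator sequences. For Euclidean Lipschitz losses and an adaptive adversary, it lies between $\sup_\lambda \lambda D_\lambda(\cU)$ and $\int D_\lambda(\cU)\,\mathrm d\lambda$ up to universal constants, where $D_\lambda(\cU)$ is a metric entropy of the class. The two bounds differ by at most a factor $\cO(\log T)$, and each is attained. The result holds for every convex domain, dimension and horizon, and it extends to strongly convex losses and to policies that react to contexts. It also identifies, up to the same factor, all regret bounds that a parameter-free algorithm can guarantee. On the Euclidean ball with $\ell_p$ path variation $P$, it gives the rate $\Theta(\min\{T,\sqrt{T(d+d^{3/2-1/p}P)}\})$ for every $p$. For a non-Euclidean norm, the best constant in the upper bound is the Banach--Mazur distance to Euclidean space, up to a factor $\cO(\log d)$.
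\end{abstract}

\section{Introduction}
Bandit Convex Optimization (BCO) with two-point feedback \citep{agarwal} is played for $T$ rounds on a compact convex set $\cX\subseteq\reals^d$. In round $t$ an adversary, who has seen the earlier rounds, picks a convex $G$-Lipschitz loss $f_t$. Without seeing it, the learner submits $\bx^{t,+},\bx^{t,-}\in\cX$ and observes the values of $f_t$ at these points. Its \emph{dynamic regret} \citep{zinkevich} against $\bu=(\bu^1,\ldots,\bu^T)\in\cX^T$ is
\[
\Reg(\bu)\triangleq\sum_{t=1}^T\frac{f_t(\bx^{t,+})+f_t(\bx^{t,-})}{2}-\sum_{t=1}^Tf_t(\bu^t).
\]
A model of non-stationarity is a nonempty class $\cU\subseteq\cX^T$ of sequences that the learner should track. Its difficulty is the minimax regret
\[
\fR(\cU)\triangleq\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \mE\Big[\sup_{\bu\in\cU}\Reg(\bu)\Big].
\]

This quantity has been studied one class at a time. For constant sequences in the unit ball it has order $\sqrt{dT}$ \citep{duchi,shamir}, and other $\ell_p$ geometries are treated by \citet{akhavan} and \citet{janz}. For moving comparators, the usual measure is the path variation $\cP_{T,p}(\bu)\triangleq\sum_{t<T}\|\bu^{t+1}-\bu^t\|_p$. \citet{he} obtained $\cO(\sqrt{dT(1+\cP_{T,2})})$ on the ball, which matches a lower bound of \citet{zhao}, and gave analogues for the simplex and the cross-polytope. Later refinements replace $T$ by a gradient variation or a prediction error \citep{yu,wangtan}. These dynamic bounds all multiply a full-information rate by a power of $d$. They do not tell us when this factor must be paid, or what it costs to track sparse drift, recurring regimes, or the predictions of a model class.

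We answer these questions for all classes at once. For a scale $\lambda>0$, define a capped squared distance between sequences and the corresponding \emph{entropy} of $\cU$ by
\begin{equation}\label{eq.D}
\phi_\lambda(\bu,\bv)\triangleq\sum_{t=1}^T\min\Big\{1,\frac{\|\bu^t-\bv^t\|_2^2}{\lambda^2}\Big\},\qquad
D_\lambda(\cU)\triangleq\inf_{\cV}\Big\{\log|\cV|+\sup_{\bu\in\cU}\min_{\bv\in\cV}\phi_\lambda(\bu,\bv)\Big\},
\end{equation}
where $\cV$ ranges over nonempty finite subsets of $\cX^T$. Our main result, Theorem~\ref{thm.main}, gives universal constants $c,C,C'>0$ such that
\begin{equation}\label{eq.main}
cG\sup_{\lambda>0}\lambda D_\lambda(\cU)\ \le\ \fR(\cU)\ \le\ CG\int_0^\infty D_\lambda(\cU)\,\mathrm d\lambda\ \le\ C'G\log(2T)\sup_{\lambda>0}\lambda D_\lambda(\cU).
\end{equation}
The class need not be convex or symmetric, and no relation between $d$ and $T$ is assumed. The dimension matters only through the entropy of $\cU$. For $\sigma$-strongly convex losses, the scales are restricted to $\lambda\le G/\sigma$. A version with contexts covers arbitrary policy classes. Table~\ref{table.summary} lists some consequences.

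The lower bound in \eqref{eq.main} is a bandit phenomenon. With full information, constant sequences in the unit ball cost $\cO(\sqrt T)$ however large their entropy is. To prove the bound, we hide the comparator among decoys drawn from the learner's own posterior. The learner then pays regret of order $G\lambda$ for each nat that it learns about the comparator (Lemma~\ref{lemma.decoy}). This needs no product structure in the class. The upper bound uses chaining, together with the fact that the two-point gradient estimator has size $\cO(G)$ in each fixed direction, although its norm can be of order $G\sqrt d$.

The closest general theory concerns full information. For scalar predictions, regret is related to Rademacher averages and entropy by \citet{cesa99}, and to their sequential versions by \citet{rakhlin}. With two-point feedback, \citet{eldowa} give entropy upper bounds for non-convex losses, with an exponent of $T$ that depends on the action dimension. With one-point feedback and linear losses, \citet{bubeck} obtain $\cO(\sqrt{dT\log N})$ against $N$ experts. The capped distances in \eqref{eq.D} are a vector form of those used for Bernoulli processes \citep{talagrand}. Other borrowed tools are credited where they appear.

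\begin{table}[h]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Setup & Minimax regret & Reference\\ \midrule
Any class & $\sup_\lambda\lambda D_\lambda(\cU)$, within $\cO(\log T)$ & Theorem \ref{thm.main}\\[2pt]
$N$ experts, any $d$ & $\cO(\sqrt{T\log N})$ & Corollary \ref{cor.finite}\\[2pt]
Ball, $s$ pieces with $m$ values & $\widetilde\Theta(\sqrt{T(md+s)})$ & Corollary \ref{cor.finite}\\[2pt]
Ball, $\cP_{T,p}\le P$ & $\Theta(\sqrt{T(d+Q)})$ & Corollary \ref{cor.ball}\\[2pt]
The same, strongly convex & $\Theta(d\log(2+T/d)+T^{1/3}Q^{2/3})$ & Corollary \ref{cor.ball}\\[2pt]
Cross-polytope, $\cP_{T,2}\le P$ & $\widetilde\Theta(\sqrt T+\min\{T^{2/3}P^{1/3},d^{1/4}\sqrt{TP}\})$ & Corollary \ref{cor.domain}\\ \bottomrule
\end{tabular}
\caption{Rates for Euclidean Lipschitz losses, with $Q=d^{3/2-1/p}P$. Every rate is capped at $T$. The Lipschitz constant, the diameter and the strong convexity parameter are treated as constants.}
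\label{table.summary}
\end{table}

\paragraph{Notation.} Superscripts index rounds. We write $\|\cdot\|$ for the Euclidean norm, $\mB$ for its unit ball and $\Pi_{\cX}$ for the projection onto $\cX$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\lesssim,\gtrsim,\asymp$ hide only such constants. The symbol $\widetilde\Theta$ also hides powers of $\log(2dT)$. The $\sigma$-algebra $\cF_{t-1}$ contains everything determined before the learner's random draw in round $t$, including $f_t$. Mutual information is denoted by $I$. We often use the Donsker--Varadhan inequality
\begin{equation}\label{eq.DV}
\mE_\nu F\le\KL(\nu\|q)+\log\mE_q e^{F}
\end{equation}
for bounded $F$, which is an equality when $\mathrm d\nu\propto e^F\mathrm dq$.

\section{Building Block: Aggregation with Two-Point Feedback}

\begin{assumption}[Domain]\label{ass.domain}
The set $\cX$ is compact and convex, has diameter $R$, and contains $r_0\mB$ for some $r_0>0$.
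\end{assumption}
\begin{assumption}[Losses]\label{ass.loss}
Each $f_t$ is $G$-Lipschitz and $\sigma$-strongly convex on $\cX$ with respect to $\|\cdot\|$, where $\sigma\ge0$. We put $\Lambda\triangleq G/\sigma\in(0,\infty]$.
\end{assumption}
Both assumptions are in force until Section~\ref{sec.norms}. Every compact convex set with more than one point, including the simplex, satisfies the first after translation and restriction to its affine hull. The radius $r_0$ appears in no bound. Comparing subgradients at two interior points shows that the second assumption forces $R\le2\Lambda$.

\paragraph{Exploration.} We use the estimator of \citet{shamir}. Fix $\alpha\in(0,1/4]$ and $\mu=\alpha r_0$. Given $\by^t\in\cX$, draw $\bs^t$ uniformly from the unit sphere and set
\begin{equation}\label{eq.estimator}
\bx^{t,\pm}=(1-\alpha)\by^t\pm\mu\bs^t,\qquad \bg^t=\frac d{2\mu}\big(f_t(\bx^{t,+})-f_t(\bx^{t,-})\big)\bs^t .
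\end{equation}
Both queries lie in $\cX$ by convexity. Let $\bar\bg^t\triangleq\mE[\bg^t\mid\cF_{t-1}]$.

\begin{lemma}\label{lemma.estimator}
We have $\|\bar\bg^t\|\le G$, and for every $\bx\in\cX$,
\begin{equation}\label{eq.linearize}
\frac{f_t(\bx^{t,+})+f_t(\bx^{t,-})}2-f_t(\bx)\le\inner{\bar\bg^t}{\by^t-\bx}-\frac\sigma4\|\by^t-\bx\|^2+3\alpha GR .
\end{equation}
Moreover, there is a universal constant $K\ge1$ such that $\mE[\exp(|\inner{\bg^t}{\be}|/(KG))\mid\cF_{t-1}]\le2$ for every $\cF_{t-1}$-measurable unit vector $\be$.
\end{lemma}
\begin{proof}
Condition on $\cF_{t-1}$. Let $\bb$ be uniform on $\mB$ and put $F(\bx)=\mE f_t((1-\alpha)\bx+\mu\bb)$. The divergence theorem gives $\bar\bg^t=\mE\nabla f_t((1-\alpha)\by^t+\mu\bb)$ \citep{flaxman}, so $\|\bar\bg^t\|\le G$. Averaging the strong convexity inequality over $\bb$ yields
\[
F(\by^t)-F(\bx)\le(1-\alpha)\inner{\bar\bg^t}{\by^t-\bx}-\frac\sigma2(1-\alpha)^2\|\by^t-\bx\|^2 .
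\]
Each of $|F(\bx)-f_t(\bx)|$, $|F(\by^t)-f_t(\bx^{t,\pm})|$ and $\alpha|\inner{\bar\bg^t}{\by^t-\bx}|$ is at most $\alpha GR$. This proves \eqref{eq.linearize}.

By concentration on the sphere \citep[Theorem 5.1.4]{vershynin}, there is a universal $K$ such that $\mE\exp(d\,\varphi(\bs^t)^2/K)\le2$ for every $1$-Lipschitz $\varphi$ with mean zero. We can write $\inner{\bg^t}{\be}=Gd\,\varphi_1(\bs^t)\varphi_2(\bs^t)$, where $\varphi_1=(f_t(\bx^{t,+})-f_t(\bx^{t,-}))/(2\mu G)$ and $\varphi_2=\inner{\bs^t}{\be}$ are odd and $1$-Lipschitz. The last claim follows from $|\varphi_1\varphi_2|\le(\varphi_1^2+\varphi_2^2)/2$ and the Cauchy--Schwarz inequality.
\end{proof}

\paragraph{Exploitation.} Put $M\triangleq K+6$. The procedure $\texttt{AGG}(q,\lambda)$ takes a prior $q$ on a countable index set and a scale $\lambda$. It starts from $p^1=q$ and uses the step size $\eta=1/(24M^2\lambda)$. In round $t$ it receives a proposal $\ba_i^t\in\reals^d$ for each index $i$ and outputs $\bw^t=\sum_ip_i^t\ba_i^t$. It then receives a feedback vector $\bh^t$ and sets
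\[
p_i^{t+1}\propto p_i^t\exp\big(\eta\inner{\bh^t}{\bw^t-\ba_i^t}-2\eta^2M^2\|\bw^t-\ba_i^t\|^2\big).
\]
This is exponential weighting with a second-order correction, in the manner of \citet{koolen} and \citet{wintenberger}.

\begin{lemma}\label{lemma.agg}
Suppose that the proposals in round $t$ are $\cF_{t-1}$-measurable and within distance $6\lambda$ of one another. Suppose that $\bh^t$ is $\cF_t$-measurable, with conditional mean $\bar\bh^t$, and that $\mE[\exp(|\inner{\bh^t}{\be}|/M)\mid\cF_{t-1}]\le2$ for every $\cF_{t-1}$-measurable unit vector $\be$. Then there is a random variable $\zeta$ with $\mE e^\zeta\le1$ such that, for all distributions $\nu$ on the indices simultaneously,
\[
\mE_{i\sim\nu}\sum_{t=1}^T\inner{\bar\bh^t}{\bw^t-\ba_i^t}\le48M^2\lambda\big(\KL(\nu\|q)+\zeta\big)+\frac1{8\lambda}\,\mE_{i\sim\nu}\sum_{t=1}^T\|\bw^t-\ba_i^t\|^2 .
\]
\end{lemma}
\begin{proof}
Let $Y$ have mean $\bar Y$ and satisfy $\mE e^{|Y|/m}\le2$, where $0<m\le1/2$. Then $|\bar Y|\le1/2$, and the power series of the exponential gives $\mE e^{\pm Y}\le1\pm\bar Y+m^2$. Since $(1+\bar Y)e^{2m^2}\ge1+\bar Y+m^2$, we obtain
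\begin{equation}\label{eq.mgf}
\mE e^{Y-2m^2}\le1+\bar Y,\qquad \mE e^{\bar Y-Y-m^2}\le1 .
\end{equation}
Apply this conditionally to $Y_i^t=\eta\inner{\bh^t}{\bw^t-\ba_i^t}$ and $m_i^t=\eta M\|\bw^t-\ba_i^t\|\le1/4$; the case $m_i^t=0$ is trivial. Define
\[
\Phi_t=\sum_iq_i\exp\sum_{\tau\le t}\big(Y_i^\tau-2(m_i^\tau)^2\big),\qquad
\Psi_t=\sum_iq_i\exp\sum_{\tau\le t}\big(\bar Y_i^\tau-Y_i^\tau-(m_i^\tau)^2\big).
\]
The choice of $\bw^t$ gives $\sum_ip_i^t\bar Y_i^t=0$. Hence \eqref{eq.mgf} shows that both processes are supermartingales starting at $1$. Put $e^\zeta=\sqrt{\Phi_T\Psi_T}$. Two applications of the Cauchy--Schwarz inequality give
\[
\mE e^\zeta\le1,\qquad \sum_iq_i\exp\Big(\frac12\sum_{t=1}^T\big(\bar Y_i^t-3(m_i^t)^2\big)\Big)\le e^\zeta .
\]
Now apply \eqref{eq.DV} and multiply by $2/\eta$.
\end{proof}

\section{Chained Bandit Aggregation}
\subsection{Algorithm design}
An \emph{expert} $\bv$ announces a point $\bv^t\in\cX$ at the start of each round. A fixed sequence is a special case. Chained Bandit Aggregation (\texttt{CBA}) uses the scales $\lambda_j=2^{-j}\lambda_0$ and, at each scale, a prior $q_j$ on countably many experts. Level $0$ aggregates the coarsest experts. Level $j\ge1$ aggregates differences between experts at consecutive scales, and discards a difference in any round where it is too long.

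The additive structure follows the chaining forecasters of \citet{cesa99} and \citet{gaillard}. Feasibility is restored by the reduction of \citet{cutkosky}. All levels share the same two queries.

\begin{algorithm}[h]
\caption{Chained Bandit Aggregation (\texttt{CBA})}
\textbf{Input:} scale $\lambda_0\ge R$, depth $J$, priors $q_0,\ldots,q_J$\;
\textbf{Initialize:} $\alpha=\min\{1/4,\lambda_J/R\}$; level $0$ runs $\texttt{AGG}(q_0,\lambda_0)$; level $j\ge1$ runs $\texttt{AGG}(q_j\otimes q_{j-1},\lambda_j)$\;
\For{$t=1,\ldots,T$}{
At level $0$, expert $\bv$ proposes $\bv^t$\;
At level $j\ge1$, the pair $(\bv,\tilde\bv)$ proposes $(\bv^t-\tilde\bv^t)\,\mathbf 1\{\|\bv^t-\tilde\bv^t\|\le3\lambda_j\}$\;
Collect the outputs $\bw_j^t$, and set $\bz^t=\sum_{j=0}^J\bw_j^t$ and $\by^t=\Pi_{\cX}(\bz^t)$\;
Set $\bn^t=(\bz^t-\by^t)/\|\bz^t-\by^t\|$, with $\bn^t=0$ if $\bz^t=\by^t$\;
Play $\bx^{t,\pm}$ and form $\bg^t$ as in \eqref{eq.estimator}\;
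Send $\bh^t=\bg^t/G+\bn^t$ to level $0$, and $\bh^t+\bw_j^t/\lambda_j$ to each level $j\ge1$\;
}
\end{algorithm}

\subsection{Regret analysis of \texttt{CBA}}
We first check that the capped distances pay for the discarded differences.

\begin{lemma}\label{lemma.chain}
Let $\bx,\bv_0,\ldots,\bv_J\in\reals^d$ with $\|\bx-\bv_0\|\le\lambda_0$. Put $\ba_j=(\bv_j-\bv_{j-1})\mathbf 1\{\|\bv_j-\bv_{j-1}\|\le3\lambda_j\}$, $e_j=\min\{1,\|\bx-\bv_j\|^2/\lambda_j^2\}$ and $A=\sum_{j=0}^J\lambda_je_j$. Then
\[
\sum_{j=1}^J\frac{\|\ba_j\|^2}{\lambda_j}\le14A,\qquad\Big\|\bv_0+\sum_{j=1}^J\ba_j-\bx\Big\|\le8A+\lambda_J .
\]
\end{lemma}
\begin{proof}
We have $\|\ba_j\|^2\le9\lambda_j^2(e_j+e_{j-1})$. This is clear if $e_j=1$ or $e_{j-1}=1$, and otherwise it follows from $\|\ba_j\|\le\lambda_j(\sqrt{e_j}+2\sqrt{e_{j-1}})$. Summing gives the first claim.

If $\|\bx-\bv_j\|\le\lambda_j$ for all $j$, then nothing is discarded, and the norm in the second claim is $\|\bv_J-\bx\|\le\lambda_J$. Otherwise let $k\ge1$ be the first index with $\|\bx-\bv_k\|>\lambda_k$. Then $\bv_0+\sum_{1\le j<k}\ba_j=\bv_{k-1}$, so the norm is at most $2\lambda_k+3\sum_{j\ge k}\lambda_j\le8\lambda_k\le8A$.
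\end{proof}

We measure how well a prior describes a sequence $\bu$ at scale $\lambda$ by
\[
L_\lambda(\bu;q)\triangleq-\log\sum_{\bv}q(\bv)e^{-\phi_\lambda(\bu,\bv)}\ \le\ \inf_{\bv}\Big\{\log\frac1{q(\bv)}+\phi_\lambda(\bu,\bv)\Big\}.
\]

\begin{theorem}\label{thm.upper}
Let $C_0=96M^2$. Against any adaptive adversary, there is a random variable $Z$ with $\mE\exp(Z/(C_0G\lambda_0))\le1$ such that \texttt{CBA} satisfies, for all $\bu\in\cX^T$ simultaneously,
\[
\Reg(\bu)\le C_0G\sum_{j=0}^J\lambda_jL_{\lambda_j}(\bu;q_j)+5G\lambda_JT+\Big(\frac G{2\lambda_0}-\frac\sigma4\Big)_+R^2T+Z .
\]
\end{theorem}
\begin{proof}
Rescale so that $G=1$. Every feedback vector differs from $\bg^t$ by a vector of norm at most $4$. Convexity gives $e^{(x+4)/M}\le\frac KMe^{x/K}+\frac6Me^{2/3}$, and $e^{2/3}<2$. By Lemma~\ref{lemma.estimator}, Lemma~\ref{lemma.agg} therefore applies at every level. Let $\zeta_j$ be the resulting variables and put $Z=48M^2\sum_j\lambda_j\zeta_j$. Since $\sum_j\lambda_j\le2\lambda_0$, convexity gives the moment bound on $Z$.

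Fix an outcome of the game and a sequence $\bu$. Let $\nu_j\propto q_je^{-\phi_{\lambda_j}(\bu,\cdot)}$ and $K_j=\KL(\nu_j\|q_j)$. Draw $\bv_j\sim\nu_j$ independently, and write $\mE_\nu$ for the average over these draws only. Then
\begin{equation}\label{eq.gibbs}
K_j+\mE_\nu\phi_{\lambda_j}(\bu,\bv_j)=L_{\lambda_j}(\bu;q_j).
\end{equation}
Let $\ba_j^t$ be the proposal of $(\bv_j,\bv_{j-1})$ at level $j$. Put $\bar\bh^t=\bar\bg^t+\bn^t$, so that $\|\bar\bh^t\|\le2$. The projection satisfies $\inner{\bn^t}{\bz^t-\bu^t}\ge\|\bz^t-\by^t\|$. Hence $\inner{\bar\bg^t}{\by^t-\bu^t}\le\inner{\bar\bh^t}{\bz^t-\bu^t}$, and $\sum_t\inner{\bar\bg^t}{\by^t-\bu^t}$ is at most
\[
\underbrace{\mE_\nu\sum_t\inner{\bar\bh^t}{\bw_0^t-\bv_0^t}}_{\texttt{term (a)}}
+\underbrace{\sum_{j\ge1}\mE_\nu\sum_t\inner{\bar\bh^t}{\bw_j^t-\ba_j^t}}_{\texttt{term (b)}}
+\underbrace{\mE_\nu\sum_t\Big\langle\bar\bh^t,\bv_0^t+\sum_{j\ge1}\ba_j^t-\bu^t\Big\rangle}_{\texttt{term (c)}} .
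\]
Write $A=\sum_{j\ge0}\lambda_j\mE_\nu\phi_{\lambda_j}(\bu,\bv_j)$ and $W=\sum_{j\ge1}\sum_t\|\bw_j^t\|^2/\lambda_j$. Lemma~\ref{lemma.chain} gives $\texttt{term (c)}\le16A+2\lambda_JT$.

For \texttt{term (b)}, apply Lemma~\ref{lemma.agg} with $\nu_j\otimes\nu_{j-1}$ and use the identity $2\inner{\bw}{\bw-\ba}=\|\bw\|^2-\|\ba\|^2+\|\bw-\ba\|^2$. Its last term absorbs the quadratic term of that lemma. Together with Lemma~\ref{lemma.chain}, this yields
\[
\texttt{term (b)}\le48M^2\sum_{j\ge1}\lambda_j(K_j+K_{j-1}+\zeta_j)+7A-\frac W2 .
\]

For \texttt{term (a)}, note that $\bw_0^t\in\cX$, so $\|\bw_0^t-\by^t\|^2\le\|\bw_0^t-\bz^t\|^2\le\lambda_0\sum_{j\ge1}\|\bw_j^t\|^2/\lambda_j$. Split $\bw_0^t-\bv_0^t$ at $\by^t$ and $\bu^t$, and recall that $\|\bu^t-\bv_0^t\|\le\lambda_0$. Lemma~\ref{lemma.agg} then gives
\[
\texttt{term (a)}\le48M^2\lambda_0(K_0+\zeta_0)+\frac38W+\frac3{8\lambda_0}\sum_t\|\by^t-\bu^t\|^2+\frac38A .
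\]

In the sum of the three bounds, $W$ has a negative coefficient. By \eqref{eq.gibbs}, the terms involving $A$ and the $K_j$ total at most $72M^2\sum_j\lambda_jL_{\lambda_j}(\bu;q_j)$. The theorem now follows from \eqref{eq.linearize} and $\alpha R\le\lambda_J$.
\end{proof}

Mixing priors removes the need to know the class.

\begin{corollary}[Parameter-free guarantee]\label{cor.free}
Let $\cU_1,\cU_2,\ldots\subseteq\cX^T$ and $\lambda_0=\min\{R\sqrt T,2\Lambda\}$. A single instance of \texttt{CBA} satisfies the following for every $\delta\in(0,1)$. With probability at least $1-\delta$, for all $k$ and all $\bu\in\cU_k$,
\[
\Reg(\bu)\le CG\Big(\int_0^\Lambda D_\lambda(\cU_k)\,\mathrm d\lambda+\lambda_0\log\frac{k+1}\delta\Big).
\]
\end{corollary}
\begin{proof}
Let $q_{j,k}$ be uniform on a set that attains $D_{\lambda_j}(\cU_k)$ within $1$ (an arbitrary point if $\cU_k$ is empty). Take $q_j=\sum_kq_{j,k}/(k(k+1))$ and $J=\lceil\log_2T\rceil$. For $\bu\in\cU_k$ we have $L_{\lambda_j}(\bu;q_j)\le D_{\lambda_j}(\cU_k)+1+2\log(k+1)$. Since $D_\lambda$ is nonincreasing in $\lambda$,
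\begin{equation}\label{eq.integral}
\sum_j\lambda_jD_{\lambda_j}\le4\sum_j\int_{\lambda_j/4}^{\lambda_j/2}D_\lambda\,\mathrm d\lambda\le4\int_0^{\lambda_0/2}D_\lambda\,\mathrm d\lambda .
\end{equation}
The two middle terms in Theorem~\ref{thm.upper} are $\cO(G\lambda_0)$, and Markov's inequality controls $Z$.
\end{proof}

\section{The Minimax Regret}
\subsection{Contexts and entropy}
We prove the characterization in a more general game. Before round $t$, the adversary reveals a context $\chi^t$ from a finite set $\cC$, whose size plays no role. For each $\chi\in\cC^T$ we are given a nonempty class $\cU_\chi\subseteq\cX^T$, and $\fR(\cU)$ is defined with the supremum over $\bu\in\cU_\chi$. For example, $\cU_\chi$ may consist of the action sequences that a class of policies produces on $\chi$.

An expert is now a rule $\bv$ whose prediction $\bv^t(\chi)\in\cX$ depends only on $\chi^1,\ldots,\chi^t$. Define
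\[
E_\lambda(\cU)\triangleq\inf_q\ \sup_{\chi,\ \bu\in\cU_\chi}\ -\log\sum_{\bv}q(\bv)e^{-\phi_\lambda(\bu,\bv(\chi))},
\]
where $q$ ranges over finitely supported priors on experts. This quantity is nonincreasing in $\lambda$ and lies in $[0,T]$. The game without contexts is the case $|\cC|=1$.

\begin{lemma}\label{lemma.equiv}
Without contexts, $D_\lambda(\cU)/32\le E_\lambda(\cU)\le D_\lambda(\cU)$.
\end{lemma}
\begin{proof}
Uniform priors give the second inequality. For the first, assume that $D=D_\lambda(\cU)>0$. Choose a maximal subset of $\cU$ with pairwise values $\phi_\lambda>D/2$. It has a finite size $N$ and covers $\cU$ with $\phi_\lambda\le D/2$. Hence $\log N\ge D/2$, and in particular $N\ge2$.

Since $\sqrt{\phi_\lambda}$ is a metric, each $\bv$ has $\phi_\lambda(\bu,\bv)\le D/8$ for at most one of the $N$ points $\bu$. The average of $e^{-\phi_\lambda(\bu,\bv)}$ over these points is therefore at most
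\[
\frac1N+\Big(1-\frac1N\Big)e^{-D/8}\le\min\Big\{\frac{1+e^{-D/8}}2,\ 2e^{-D/8}\Big\}\le e^{-D/32}.
\]
In the last step, use the first entry and $\cosh x\le e^{x^2/2}$ if $D\le16$, and the second entry otherwise. Averaging over $\bv\sim q$ proves the claim.
\end{proof}

\subsection{Hiding the comparator among decoys}
The next lemma describes one round of the adversary. The vector $X$ represents the current position of the comparator, distributed according to the learner's posterior. Dividing a fixed amount of information among independent copies is the direct-sum idea of information complexity \citep{baryossef}.

\begin{lemma}\label{lemma.decoy}
Let $X$ be a finitely supported random vector in $\cX$, and let $\lambda>0$. There are a point $\bc\in\cX$ and a random vector $\bl$, jointly distributed with $X$, with the following properties. Put
\[
\delta=\mE\min\Big\{1,\frac{\|X-\bc\|^2}{\lambda^2}\Big\},\qquad\beta=\mE\frac{\|X-\bc\|^2}{\max\{\lambda,\|X-\bc\|\}}\ge\lambda\delta .
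\]
\begin{enumerate}
\item $\|\bl\|\le1$ almost surely, and $\mE\bl=0$.
\item $\mE\inner{\bl}{X}\le-\beta/28$.
\item $I(X;A\bl)\le2\delta$ for every matrix $A\in\reals^{2\times d}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The map $\bx\mapsto\bx/\max\{\lambda,\|\bx\|\}$ is the gradient of the Huber function, which is convex and coercive. Let $\bc$ be the least-norm minimizer of the expected Huber function of $X-\bc$. Then
\[
\ba(X)\triangleq\frac{X-\bc}{\max\{\lambda,\|X-\bc\|\}}
\]
has mean zero. This shows that $\bc$ is a convex combination of the values of $X$, so $\bc\in\cX$. We also have $\|\ba(X)\|\le1$, $\mE\|\ba(X)\|^2=\delta$ and $\mE\inner{\ba(X)}{X-\bc}=\beta$. If $\delta=0$, take $\bl=0$.

Otherwise let $n=\lceil1/\delta\rceil$. Put $X_1=X$, and let the decoys $X_2,\ldots,X_n$ be independent copies. With $\Gamma$ denoting the projection onto $3\mB$, define
\[
S=\sum_{i=1}^n\ba(X_i),\qquad\bh=\Gamma(S)-\mE\Gamma(S),\qquad\Sigma=\mE\bh\bh^\top .
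\]
Since $\mE\|S\|^2=n\delta\le2$, we have $\|\bh\|\le5$ and $\operatorname{tr}\Sigma\le2$. Draw $\bxi\sim\mathcal N(0,\Sigma)$ independently, and set
\[
B=\mathbf 1\{\|\bxi\|\le2\},\qquad\bl=-\tfrac17(\bh+\bxi)B .
\]
The first claim follows from the symmetry of $\bxi$.

For the second claim, put $S'=S-\ba(X)$ and $\Delta=\Gamma(S)-\Gamma(S')$. As $S'$ is independent of $X$,
\begin{equation}\label{eq.gain}
\mE\inner{\bh}{X}=\mE\inner{\Delta}{X-\bc}-\inner{\mE\Delta}{\mE(X-\bc)} .
\end{equation}
The event $\{\|S'\|\le2\}$ is independent of $X$. It has probability at least $3/4$, because $\mE\|S'\|^2=(n-1)\delta\le1$. On this event $\Delta=\ba(X)$. Projections are nonexpansive and monotone, so we always have $\|\Delta\|\le1$ and $\inner{\Delta}{X-\bc}\ge0$. Consequently
\[
\mE\inner{\Delta}{X-\bc}\ge\tfrac34\beta,\qquad\|\mE\Delta\|\le\tfrac14 .
\]
Furthermore, $\|\mE(X-\bc)\|=\|\mE(X-\bc-\lambda\ba(X))\|\le\mE(\|X-\bc\|-\lambda)_+\le\beta$. Thus \eqref{eq.gain} is at least $\beta/2$. Markov's inequality gives $\mE B\ge1/2$, and the second claim follows.

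For the third claim, note that $A\bh$ lies in the range of its covariance matrix $\Sigma_A=A\Sigma A^\top$. Hence
\[
I\big(X_1,\ldots,X_n;A(\bh+\bxi)\big)\le\mE\,\KL\big(\mathcal N(A\bh,\Sigma_A)\,\|\,\mathcal N(0,\Sigma_A)\big)=\tfrac12\operatorname{rank}\Sigma_A\le1 .
\]
The vector $A\bl$ is a function of $A(\bh+\bxi)$ and the bit $B$, so $I(X_1,\ldots,X_n;A\bl)\le1+\log2<2$. The $X_i$ are independent and enter $\bl$ symmetrically. Therefore
\[
nI(X;A\bl)=\sum_{i=1}^nI(X_i;A\bl)\le I(X_1,\ldots,X_n;A\bl)\le2 .
\]
Since $1/n\le\delta$, this proves the third claim.
\end{proof}

We combine the rounds by a change of measure of the kind used for estimation by \citet{zhang06}.

\begin{theorem}\label{thm.lower}
Suppose that $\sigma\max\{\lambda,R\}\le G/56$. For every learner and every $\varepsilon>0$, there are a random pair $(\chi,\bu)$ with $\bu\in\cU_\chi$, drawn before the game, and an adaptive adversary such that
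\[
\mE\Reg(\bu)\ge\frac{G\lambda}{336}\big(E_\lambda(\cU)-\varepsilon\big).
\]
The losses are linear when $\sigma=0$.
\end{theorem}
\begin{proof}
The payoff $e^{-\phi_\lambda(\bu,\bv(\chi))}$ is uniformly continuous, and both the experts and the pairs $(\chi,\bu)$ form totally bounded sets. Apply von Neumann's minimax theorem to sufficiently fine nets. This gives a finitely supported law $\pi$ on the pairs with $\bu\in\cU_\chi$ such that
\begin{equation}\label{eq.prior}
\mE_\pi e^{-\phi_\lambda(\bu,\bv(\chi))}\le e^{-E_\lambda(\cU)+\varepsilon}\quad\text{for every expert }\bv .
\end{equation}

The adversary draws $\theta=(\chi,\bu)\sim\pi$ and reveals the contexts in order. Let $O^t$ consist of the two queries and the two values in round $t$, and let $\cH_t=(\chi^1,\ldots,\chi^t,O^1,\ldots,O^{t-1})$. As usual, we describe a randomized learner by the conditional law of its queries given $\cH_t$.

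In round $t$, the adversary applies Lemma~\ref{lemma.decoy} to the conditional law of $\bu^t$ given $\cH_t$, and obtains $\bc^t,\delta_t,\beta_t$. It generates $\bl^t$ from the true value $X=\bu^t$ with fresh decoys and noise, and plays
\[
f_t(\bx)=\frac G2\inner{\bl^t}{\bx}+\frac\sigma2\|\bx-\bc^t\|^2 .
\]
This loss satisfies Assumption~\ref{ass.loss}.

Given $\cH_t$, the queries are independent of $(\theta,\bl^t)$, and $\bl^t$ has mean zero. The learner's expected loss is therefore nonnegative. The comparator satisfies
\[
\mE[f_t(\bu^t)\mid\cH_t]\le-\frac{G\beta_t}{56}+\frac\sigma2\max\{\lambda,R\}\beta_t\le-\frac{G\lambda\delta_t}{112}.
\]
Since $\sum_t\mE\delta_t=\mE\phi_\lambda(\bu,\bc)$, we obtain
\begin{equation}\label{eq.regret-distortion}
\mE\Reg(\bu)\ge\frac{G\lambda}{112}\,\mE\phi_\lambda(\bu,\bc).
\end{equation}

Let $\mathsf P$ be the law of $(\theta,O^1,\ldots,O^T)$. Define a second law $\mathsf Q$ by drawing $\theta\sim\pi$ and then drawing each $O^t$ from its $\mathsf P$-conditional law given $\cH_t$ alone. On $\mathsf P$-null histories, fix arbitrary versions of these kernels and of $\bc^t\in\cX$. Given $\cH_t$ and the queries, the observed values are determined by two linear functionals of $\bl^t$, and $\bl^t$ depends on $\theta$ only through $\bu^t$. The chain rule and Lemma~\ref{lemma.decoy} give
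\[
\KL(\mathsf P\|\mathsf Q)=\sum_{t=1}^TI(\theta;O^t\mid\cH_t)\le2\,\mE\phi_\lambda(\bu,\bc).
\]

Under $\mathsf Q$, we can generate $O^t$ from $\cH_t$ and a random seed that is independent of $\theta$. For fixed seeds, $\bc^t$ depends only on $\chi^1,\ldots,\chi^t$, so $\bc$ is an expert. Thus \eqref{eq.prior} gives $\log\mE_{\mathsf Q}e^{-\phi_\lambda(\bu,\bc)}\le-E_\lambda(\cU)+\varepsilon$. By \eqref{eq.DV},
\[
E_\lambda(\cU)-\varepsilon\le\KL(\mathsf P\|\mathsf Q)+\mE\phi_\lambda(\bu,\bc)\le3\,\mE\phi_\lambda(\bu,\bc).
\]
Combining this with \eqref{eq.regret-distortion} proves the theorem.
\end{proof}

\subsection{The characterization}

\begin{theorem}\label{thm.main}
For every dimension, domain, horizon and comparator class, with or without contexts,
\[
cG\sup_{0<\lambda\le\Lambda}\lambda E_\lambda(\cU)\le\fR(\cU)\le CG\int_0^\Lambda E_\lambda(\cU)\,\mathrm d\lambda\le C'G\log(2T)\sup_{0<\lambda\le\Lambda}\lambda E_\lambda(\cU).
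\]
The first inequality assumes $\sigma R\le G/56$, which always holds when $\sigma=0$. Without contexts, $E_\lambda$ may be replaced by $D_\lambda$.
\end{theorem}
\begin{proof}
For a finite $\lambda\le\Lambda$, apply Theorem~\ref{thm.lower} at scale $\lambda/56$ and use $E_{\lambda/56}\ge E_\lambda$. This gives the first inequality.

For the second, apply Theorem~\ref{thm.upper} with priors that approach $E_{\lambda_j}(\cU)$. Jensen's inequality gives $\mE Z\le0$, and \eqref{eq.integral} also holds for $E_\lambda$. Let $J\to\infty$. Take $\lambda_0=2\Lambda$ if $\sigma>0$, and let $\lambda_0\to\infty$ otherwise.

For the third, let $S=\sup_{\lambda\le\Lambda}\lambda E_\lambda$. Let $\rho$ be the supremum of $\|\bu^t-\tilde\bu^t\|$ over all $t$, $\bu\in\cU_\chi$ and $\tilde\bu\in\cU_{\tilde\chi}$ such that $\chi$ and $\tilde\chi$ agree through round $t$. An expert that always predicts a value consistent with the contexts seen so far shows that $E_\lambda\le T\rho^2/\lambda^2$. In particular $S$ is finite, and we may assume $\rho>0$.

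If $\lambda<\rho/2$, then $\lambda\le\Lambda$, and some pair as above is more than $2\lambda$ apart in round $t$. Every expert has $\phi_\lambda\ge1$ for one member of this pair, so $E_\lambda\ge\log\frac2{1+1/e}>\frac13$. Thus $\rho\le6S$. Now integrate $E_\lambda\le\min\{T,S/\lambda,36TS^2/\lambda^2\}$, splitting the range at $S/T$ and $6TS$. The result is at most $S(7+\log(6T^2))$.

The final assertion is Lemma~\ref{lemma.equiv}.
\end{proof}

\begin{remark}[Both bounds are attained]
Let $\cX=[-1,1]$ and $\sigma=0$, and split the horizon into intervals of lengths $2,4,\ldots,2^k$. Let $\cU$ consist of the sequences bounded by $2^{-l}$ in absolute value on the $l$th interval, for every $l$. Let $\cU'\subseteq\cU$ consist of those supported on a single interval.

Both classes have $D_\lambda\asymp\min\{T,\lambda^{-1},\lambda^{-2}\}$. The upper estimate uses $\cV=\{0\}$. The lower estimate applies Lemmas~\ref{lemma.code} and~\ref{lemma.packing}(1) to sign patterns on the interval where $2^{-l}$ is closest to $\lambda$. Playing $0$ gives $\fR(\cU')\le G$, whereas linear losses with independent random slopes $\pm G$ give $\fR(\cU)\ge Gk$. The order of the entropy therefore cannot determine the regret within a factor $o(\log T)$.
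\end{remark}

Parameter-free methods aim at bounds $\Reg(\bu)\le B(\bu)$ that hold for all $\bu$, as in \citet{zhang18} and \citet{he}. We can now say which functions $B$ are achievable.

\begin{corollary}[Achievable regret bounds]\label{cor.all}
Suppose that $\sigma R\le G/56$, and put $\lambda_0=\min\{R\sqrt T,2\Lambda\}$. For $B:\cX^T\to[G\lambda_0,\infty)$, define
\[
\gamma(B)=\sup_b\ \sup_{0<\lambda\le\Lambda}\frac{G\lambda D_\lambda(\{B\le b\})}b ,
\]
where $b$ ranges over the nonempty sublevel sets. If some learner ensures $\mE\Reg(\bu)\le B(\bu)$ for all $\bu$ and all adversaries, then $\gamma(B)\le C$. Conversely, one learner ensures, with probability at least $1-\delta$ and for all $\bu$ simultaneously,
\[
\Reg(\bu)\le C\big(1+\gamma(B)\log(2T)\big)B(\bu)+CG\lambda_0\log(1/\delta).
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm.lower} to $\{B\le b\}$ at scale $\lambda/56$. The comparator is drawn before the game, so conditioning on it bounds the expected regret by $b$. Lemma~\ref{lemma.equiv} then gives the first claim.

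For the converse, apply Corollary~\ref{cor.free} to $\cU_k=\{B\le2^kG\lambda_0\}$ and use the last inequality of Theorem~\ref{thm.main}. The first $k\ge1$ with $\bu\in\cU_k$ satisfies $G\lambda_0\log(k+1)\le2^kG\lambda_0\le2B(\bu)$.
\end{proof}

\section{Examples: Experts and Path Variation}
Our first example shows that two values per round give the full-information rate for finitely many experts in any dimension. It also shows that a learner pays for the dimension once per regime, however often the regime recurs.

\begin{corollary}[Experts and recurring regimes]\label{cor.finite}
Against any $N$ experts, the minimax regret is $\cO(G\min\{R\sqrt{T\log N},\Lambda\log N\})$.

Next, let $\cX=\mB$, $\sigma=0$ and $2\le m\le s\le T$. If $\cU$ consists of the sequences with at most $s$ constant pieces and at most $m$ distinct values, then $\fR(\cU)=\widetilde\Theta(G\min\{T,\sqrt{T(md+s)}\})$.
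\end{corollary}
\begin{proof}
The first claim follows from $E_\lambda\le\min\{\log N,TR^2/\lambda^2\}$. For the second upper bound, round the values to a $(1/T)$-net. This costs at most $G$ and leaves at most $(3T)^{md}(mT)^s$ sequences.

For the lower bound, apply Lemma~\ref{lemma.packing}(2) to $m$ blocks with values in a $(1/2)$-separated set of $2^d$ points, and to $s$ blocks with two antipodal values. This gives $D_\lambda\gtrsim\min\{md+s,T/\lambda^2\}$ for $\lambda\ge2$. Optimizing over $\lambda$ finishes the proof.
\end{proof}

On the ball, the two sides of Theorem~\ref{thm.main} agree up to constants for every path variation.

\begin{corollary}[Euclidean ball]\label{cor.ball}
Let $\cX=\mB$, $\sigma\le G/112$, $p\in[1,\infty]$ and $\cU=\{\cP_{T,p}\le P\}$. With $Q=d^{3/2-1/p}P$,
\[
\fR(\cU)\asymp G\min\Big\{T,\ \sqrt{T(d+Q)},\ \Lambda d\log\Big(2+\frac T{d\Lambda^2}\Big)+(\Lambda TQ^2)^{1/3}\Big\},
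\]
where the last entry is omitted if $\sigma=0$. This rate is attainable without knowing $P$.
\end{corollary}
\begin{proof}
Put $\tau=T/\lambda^2$ and $F(\lambda)=d\log(2+\tau/d)+Q^{2/3}\tau^{1/3}$. We first show that
\begin{equation}\label{eq.profile}
D_\lambda\lesssim\min\{\tau,F(\lambda)\}\ \text{ for }\lambda>0,\qquad D_\lambda\gtrsim\min\{\tau,F(\lambda)\}\ \text{ for }\lambda\ge2 .
\end{equation}
The choice $\cV=\{0\}$ gives $D_\lambda\le\tau$. Since $\cP_{T,1}\le d^{1-1/p}\cP_{T,p}$, Lemma~\ref{lemma.bv} gives $D_\lambda\lesssim d\log(2+1/r)+Q/r+\tau r^2$ for all $r>0$. Taking $r=\max\{\sqrt{d/\tau},(Q/\tau)^{1/3}\}$ proves the upper estimate.

For the lower estimate, recall that $\mB$ contains an $r$-separated set of at least $r^{-d}$ points. Lemma~\ref{lemma.packing}(2), with one block and $r=(2+\tau/d)^{-1/4}$, gives $D_\lambda\gtrsim\min\{\tau,d\log(2+\tau/d)\}$. It remains to show that $D_\lambda\gtrsim k\triangleq\min\{\tau,Q^{2/3}\tau^{1/3}\}$ when $k>d$.

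Take $n=\lfloor k/d\rfloor\le T$ blocks and $\rho=\frac12\sqrt{k/\tau}$. By Lemma~\ref{lemma.code}, the cube $\{\pm\rho/\sqrt d\}^d$ contains at least $2^{d/4}$ points with mutual distances at least $\rho/\sqrt2$. A blockwise constant sequence in this cube has
\[
\cP_{T,p}\le2n\rho\,d^{1/p-1/2}\le k^{3/2}\tau^{-1/2}d^{1/p-3/2}\le P .
\]
Lemma~\ref{lemma.packing}(2) gives $D_\lambda\gtrsim\min\{nd,\tau\rho^2\}\gtrsim k$. This proves \eqref{eq.profile}.

Let $\lambda_\star=\sqrt{T/(d+Q)}$. Direct calculation gives $\int_0^aF\lesssim aF(a)$ for all $a>0$. It also gives $F(\lambda)\lesssim\tau$ for $\lambda\le\lambda_\star$, and $F(\lambda)\gtrsim\tau$ for $\lambda\ge\lambda_\star$. Thus $\int_0^\Lambda D_\lambda\,\mathrm d\lambda$ is at most a constant times each of $T/\lambda_\star$ and $\Lambda F(\Lambda)$. It is also at most $\int_0^\infty\min\{T,\tau\}\,\mathrm d\lambda=2T$. The matching lower bound follows from \eqref{eq.profile} at $\lambda=\max\{2,\min\{\lambda_\star,\Lambda\}\}$.

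Finally, the rate is at least $cG\lambda_0$, with $\lambda_0$ as in Corollary~\ref{cor.free}. Apply that corollary with $\cU_k$ the largest path variation class whose rate is at most $2^kG\lambda_0$. This removes the need to know $P$.
\end{proof}

For $p=2$ and $\sigma=0$, this recovers the Euclidean rate of \citet{he}. For $p=1$ the rate is $\sqrt{dT}+d^{1/4}\sqrt{TP}$, so sparse drift is polynomially cheaper to track. For strongly convex losses and $p=2$, the drift term is $d^{2/3}T^{1/3}P^{2/3}$, compared with $\widetilde\Theta(T^{1/3}P^{2/3})$ under full information \citep{baby,wangzhang}. We turn next to general domains.

\begin{corollary}[Arbitrary domain]\label{cor.domain}
Let $\sigma=0$ and $\cU=\{\bu\in\cX^T:\cP_{T,2}(\bu)\le P\}$. Let $e^{H(r)}$ be the least number of Euclidean balls of radius $r$ that cover $\cX$, and put
\[
V=\sup_{r>0}r\sqrt{Tk(r)},\qquad k(r)=\min\{T,(1+P/r)H(r)\}.
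\]
Then $GV/\sqrt{\log(2T)}\lesssim\fR(\cU)\lesssim GV\log^{3/2}(2T)$.
\end{corollary}
\begin{proof}
Put $L=\log(2T)$. Cut $\bu\in\cU$ whenever it moves more than $r$ from the start of the current piece. There are at most $1+P/r$ pieces. Recording the starting time and a net point for each piece approximates $\bu$ within $2r$ in every round. If $H(r)=0$, one constant sequence suffices. Since $D_\lambda\le T$, in all cases
\[
D_\lambda\lesssim Lk(r)+\frac{Tr^2}{\lambda^2}\le\frac{LV^2}{Tr^2}+\frac{Tr^2}{\lambda^2}.
\]
Optimizing over $r$ gives $\lambda D_\lambda\lesssim V\sqrt L$, and the upper bound follows.

The value $r=R/3$ shows that $V>R\sqrt T/4$. For the lower bound, it therefore suffices to consider $R/(4\sqrt T)<r<R$ with $H(r)>0$. Let $N$ be the largest size of an $r$-separated subset of $\cX\cap(\bx+2r\mB)$ over $\bx\in\cX$. By contracting towards $\bx$, we see that for every $\rho\ge r$, a $\rho$-separated subset of $\cX\cap(\bx+2\rho\mB)$ has at most $N$ points. This set is thus covered by $N$ balls of radius $\rho$ centered in $\cX$. Iterating gives $H(r)\le\lceil\log_2(R/r)\rceil\log N\lesssim L\log N$, and in particular $N\ge2$.

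The class contains all sequences on $n=\min\{T,\lfloor1+P/(4r)\rfloor\}$ blocks with values in such an $N$-point set. Put $k'=\min\{T,n\log N\}\gtrsim k(r)/L$. At $\lambda=r\sqrt{T/k'}$, Lemma~\ref{lemma.packing}(2) gives $\lambda D_\lambda\gtrsim r\sqrt{Tk'}$.
\end{proof}

For the cross-polytope, $H(r)\lesssim\min\{r^{-2}\log(2d),d\log(3/r)\}$ for $r<1$, and $H(r)\gtrsim\min\{r^{-2},d\}$ for $r\le c$ \citep{schutt}. These estimates give the last row of Table~\ref{table.summary}. In high dimension, two-point feedback then changes the exponent of $T$: the drift term is $T^{2/3}P^{1/3}$, whereas full information gives $\sqrt{TP}$ \citep{zhang18}.

\section{Non-Euclidean Geometry}\label{sec.norms}
Let $\|\cdot\|_X$ be any norm on $\reals^d$, with unit ball $\mB_X$ and dual norm $\|\cdot\|_*$. Define $\fR^X$ and $D^X_\lambda$ by using this norm in the Lipschitz condition and in \eqref{eq.D}, with $\sigma=0$. Let $\kappa$ be the Banach--Mazur distance to Euclidean space. This is the least number such that $\mB\subseteq\mB_X\subseteq\kappa\mB$ after a linear change of coordinates. John's theorem gives $\kappa\le\sqrt d$, with equality for $\ell_1$. The next result shows that a dimension-free entropy bound requires a nearly Euclidean norm.

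\begin{theorem}\label{thm.norms}
Let $A_X$ be the least constant such that $\fR^X(\cU)\le A_XG\int_0^\infty D^X_\lambda(\cU)\,\mathrm d\lambda$ for all domains, horizons and classes. Then $c\kappa/\log(2d)\le A_X\le C\kappa$.
\end{theorem}
\begin{proof}
Use coordinates in which $\|\bx\|/\kappa\le\|\bx\|_X\le\|\bx\|$. The losses are then $G$-Lipschitz for $\|\cdot\|$, and $D_{\kappa\lambda}\le D^X_\lambda$. Theorem~\ref{thm.main} gives the upper bound.

For the lower bound, we use a contact condition that goes back to \citet{ader}. There are symmetric, finitely supported random Euclidean unit vectors $\by,\bz$ with
\[
\|\by\|_X=\|\kappa\bz\|_X=1,\qquad\mE\by\by^\top=\mE\bz\bz^\top\triangleq\Sigma .
\]
Otherwise the convex hulls of the two sets of rank-one matrices are disjoint. All these matrices have trace one, so some symmetric $A$ satisfies $\by^\top A\by<0<\bz^\top A\bz$ at all such contact points. For small $\varepsilon>0$, the form $\|\bx\|^2-\varepsilon\bx^\top A\bx$ then takes values strictly between $1$ and $\kappa^2$ on the boundary of $\mB_X$. This contradicts the minimality of $\kappa$.

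A hyperplane supporting $\mB_X$ at $\by$ also supports $\mB$, so $\|\by\|_*=1$. By Carath\'eodory's theorem, we may assume that $\bz$ takes at most $4d^2$ values. Let $\cX=\mB_X$, and let $\cU$ consist of the constant sequences $\kappa\bz$. Then $\int_0^\infty D_\lambda^X\,\mathrm d\lambda\le2\sqrt{T\log(4d^2)}$. It suffices to prove $\fR^X(\cU)\gtrsim G\kappa\sqrt{T/L}$ for large $T$, where $L=4\log(ed)$.

Let $\nu$ be the law of $\by$ and $\Sigma^+$ the pseudo-inverse of $\Sigma$. Put $\varepsilon=1/\sqrt{8TL}$, and take $T$ so large that $\varepsilon\|\Sigma^+\|_{\mathrm{op}}\le1/2$. The adversary draws $\bz$ once. In each round it independently draws $\by$ from $(1+\varepsilon\inner{\Sigma^+\by}{\bz})\nu(\mathrm d\by)$, and draws $\omega,\bxi,b$ uniformly from $[0,1]$, $\kappa^{-1}\mB$ and $[0,W]$. It plays
\[
f_t(\bx)=G\big(\inner{\bl}{\bx}+b\big),\qquad\bl=-\tfrac12(\omega\by+\bxi).
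\]
Here $\|\bl\|_*\le1$ and $\mE[\bl\mid\bz]=-\varepsilon\bz/4$. Given $\bl$ and the queries, $f_t(\bx^{t,-})/G$ is within total variation $1/W$ of a uniform variable on $[0,W]$. Letting $W\to\infty$, we may assume that the learner sees only the difference of the two values. It then sees at most $o=\inner{\be}{\omega\by+\bxi}$ for a unit vector $\be$ of its choice.

Let $p(o\mid\by)$ be the density of this observation. It vanishes outside $[-2,2]$. The density of $\inner{\be}{\bxi}$ is symmetric, unimodal and at most $\kappa\sqrt d\le d$. If $|\inner{\be}{\by}|\ge|o|/2$, the randomness in $\omega$ gives $p(o\mid\by)\le2/|o|$. Otherwise unimodality gives $p(o\mid\by)\le1/|o|$. Hence
\[
\int\max_{\by}p(o\mid\by)\,\mathrm do\le\int_{-2}^2\min\{d,2/|o|\}\,\mathrm do=L .
\]

Let $\mathsf P_{\bz}$ be the law of the transcript given $\bz$, and let $\mathsf P_0$ be its law when $\varepsilon=0$. The likelihood ratio of one observation is $1+\Delta$, where $\Delta=\varepsilon\inner{\mE_0[\Sigma^+\by\mid o]}{\bz}$ and $|\Delta|\le1/2$. This round contributes at most $\mE_0\Delta^2$ to $\KL(\mathsf P_0\|\mathsf P_{\bz})$. The coordinates of $(\Sigma^+)^{1/2}\by$ on the range of $\Sigma$ are orthonormal in $L^2(\nu)$. Bessel's inequality therefore gives
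\[
\mE_{\bz}\mE_0\Delta^2=\varepsilon^2\mE_0\big\|\mE_0[(\Sigma^+)^{1/2}\by\mid o]\big\|^2\le\varepsilon^2\int\frac{\mE_\nu\,p(o\mid\by)^2}{\mE_\nu\,p(o\mid\by)}\,\mathrm do\le\varepsilon^2L .
\]
By Pinsker's inequality, the total variation between $\mathsf P_0$ and $\mathsf P_{\bz}$ is at most $1/4$ on average over $\bz$. The quantity $\inner{\bz}{\bx^{t,\pm}}$ is bounded by $\kappa$ in absolute value and averages to zero under $\mathsf P_0$. Its true mean is thus at most $\kappa/2$. The expected regret against $\kappa\bz$ is at least $G\varepsilon\kappa T/8\gtrsim G\kappa\sqrt{T/L}$.
\end{proof}

\section{Conclusion}
For Euclidean Lipschitz losses, the entropy of the comparator class determines the minimax regret of two-point feedback within a factor $\cO(\log T)$, uniformly over domains, dimensions and horizons. The same formula covers strong convexity, contexts and parameter-free guarantees.

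Three questions remain open. The lower bound in Theorem~\ref{thm.main} uses an adaptive adversary, and we do not know the corresponding characterization for oblivious ones. The algorithm maintains weights over covers and is not computationally efficient in general. For non-Euclidean norms, Theorem~\ref{thm.norms} gives the worst-case constant but not the regret of each individual class.

\section*{Appendix: Technical Lemmas}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\begin{lemma}[Gilbert--Varshamov]\label{lemma.code}
Over an alphabet of size $N\ge2$, there are at least $N^{n/4}>1$ words of length $n\ge1$ with pairwise Hamming distances at least $n/8$.
\end{lemma}
\begin{proof}
A Hamming ball of radius $n/8$ contains at most $N^{n/8}\sum_{i\le n/8}\binom ni\le N^{n/8}2^{0.55n}\le N^{3n/4}$ words. Choose the words greedily.
\end{proof}

\begin{lemma}\label{lemma.packing}
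\begin{enumerate}
\item If $\cU$ contains $N\ge2$ sequences with pairwise values $\phi_\lambda\ge s$, then $D_\lambda(\cU)\ge\min\{\log N,s/4\}$.
\item Split the horizon into $n\le T$ blocks of length at least $T/(2n)$. Take $N\ge2$ points with mutual distances at least $r$. If $\cU$ contains every blockwise constant sequence with values among these points, then $D_\lambda(\cU)\ge\frac1{64}\min\{n\log N,Tr^2/\lambda^2\}$ for all $\lambda\ge r$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $|\cV|<N$, two of the sequences share a nearest center. The triangle inequality for $\sqrt{\phi_\lambda}$ shows that one of them has $\phi_\lambda\ge s/4$ to this center. For the second claim, Lemma~\ref{lemma.code} supplies at least $N^{n/4}$ sequences with pairwise values $\phi_\lambda\ge Tr^2/(16\lambda^2)$.
\end{proof}

\begin{lemma}\label{lemma.bv}
For every $r>0$, the class $\{\bu\in\mB^T:\cP_{T,1}(\bu)\le Q/\sqrt d\}$ has a cover of radius $2r$ in the metric $(T^{-1}\sum_t\|\bu^t-\bv^t\|^2)^{1/2}$ whose logarithmic size is $\cO(d\log(2+1/r)+Q/r)$.
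\end{lemma}
\begin{proof}
For every probability measure on the line, the monotone $[0,1]$-valued functions have an $L^2$ cover of radius $\varepsilon$ and size at most $e^{C/\varepsilon}$ \citep[Theorem 2.7.5]{vaart}. A scalar sequence that starts at $0$ and has total variation at most $V$ is a difference of two monotone $[0,V]$-valued sequences. Such sequences therefore have a cover of radius $\varepsilon$ and size at most $e^{CV/\varepsilon}$.

Put $\varepsilon=r/\sqrt d$. Let $V_i$ be the total variation of the $i$th coordinate of $\bu$, and let $k_i=\lfloor V_i/\varepsilon\rfloor$. Then $\sum_ik_i\le Q/r$, so there are at most $2^{d+Q/r}$ possible vectors $(k_i)$. For each of them, cover the coordinates of $(\bu^t-\bu^1)_t$ separately. This takes at most $\exp(C\sum_i(k_i+1))$ sequences and gives radius $r$. Finally, approximate $\bu^1$ by an $r$-net of size at most $(1+2/r)^d$, and project all centers onto $\mB^T$.
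\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Ader(1938)]{ader} O.~B. Ader. An affine invariant of convex regions. \emph{Duke Mathematical Journal}, 4, 1938.
\bibitem[Agarwal et~al.(2010)]{agarwal} A.~Agarwal, O.~Dekel, and L.~Xiao. Optimal algorithms for online convex optimization with multi-point bandit feedback. In \emph{COLT}, 2010.
\bibitem[Akhavan et~al.(2022)]{akhavan} A.~Akhavan, E.~Chzhen, M.~Pontil, and A.~Tsybakov. A gradient estimator via $\ell_1$-randomization for online zero-order optimization with two point feedback. In \emph{NeurIPS}, 2022.
\bibitem[Baby and Wang(2021)]{baby} D.~Baby and Y.-X. Wang. Optimal dynamic regret in exp-concave online learning. In \emph{COLT}, 2021.
\bibitem[Bar-Yossef et~al.(2004)]{baryossef} Z.~Bar-Yossef, T.~S. Jayram, R.~Kumar, and D.~Sivakumar. An information statistics approach to data stream and communication complexity. \emph{Journal of Computer and System Sciences}, 68(4), 2004.
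\bibitem[Bubeck et~al.(2012)]{bubeck} S.~Bubeck, N.~Cesa-Bianchi, and S.~M. Kakade. Towards minimax policies for online linear optimization with bandit feedback. In \emph{COLT}, 2012.
\bibitem[Cesa-Bianchi and Lugosi(1999)]{cesa99} N.~Cesa-Bianchi and G.~Lugosi. On prediction of individual sequences. \emph{Annals of Statistics}, 27(6), 1999.
\bibitem[Cutkosky and Orabona(2018)]{cutkosky} A.~Cutkosky and F.~Orabona. Black-box reductions for parameter-free online learning in Banach spaces. In \emph{COLT}, 2018.
\bibitem[Duchi et~al.(2015)]{duchi} J.~C. Duchi, M.~I. Jordan, M.~J. Wainwright, and A.~Wibisono. Optimal rates for zero-order convex optimization: The power of two function evaluations. \emph{IEEE Transactions on Information Theory}, 61(5), 2015.
\bibitem[Eldowa and Gaillard(2026)]{eldowa} K.~Eldowa and P.~Gaillard. Contextual non-convex bandit optimization with two-point feedback. arXiv:2611.18965, 2026.
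\bibitem[Flaxman et~al.(2005)]{flaxman} A.~D. Flaxman, A.~T. Kalai, and H.~B. McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. In \emph{SODA}, 2005.
\bibitem[Gaillard and Gerchinovitz(2015)]{gaillard} P.~Gaillard and S.~Gerchinovitz. A chaining algorithm for online nonparametric regression. In \emph{COLT}, 2015.
\bibitem[He et~al.(2025)]{he} C.~He, B.~Jiang, and S.~Zhang. Non-stationary bandit convex optimization: A near-optimal algorithm with two-point feedback. arXiv preprint, 2025.
\bibitem[Janz et~al.(2025)]{janz} D.~Janz, E.-M. El-Mhamdi, and A.~Akhavan. High-probability zeroth-order online convex optimisation beyond Euclidean geometry. arXiv:2509.21484, 2025.
\bibitem[Koolen and van Erven(2015)]{koolen} W.~M. Koolen and T.~van Erven. Second-order quantile methods for experts and combinatorial games. In \emph{COLT}, 2015.
\bibitem[Rakhlin et~al.(2015)]{rakhlin} A.~Rakhlin, K.~Sridharan, and A.~Tewari. Online learning via sequential complexities. \emph{Journal of Machine Learning Research}, 16, 2015.
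\bibitem[Sch\"utt(1984)]{schutt} C.~Sch\"utt. Entropy numbers of diagonal operators between symmetric Banach spaces. \emph{Journal of Approximation Theory}, 40(2), 1984.
\bibitem[Shamir(2017)]{shamir} O.~Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. \emph{Journal of Machine Learning Research}, 18(52), 2017.
\bibitem[Talagrand(2021)]{talagrand} M.~Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, second edition, 2021.
\bibitem[van der Vaart and Wellner(1996)]{vaart} A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem[Vershynin(2018)]{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[S.~Wang et~al.(2026)]{wangtan} S.~Wang, A.~Barik, and V.~Y.~F. Tan. Bandit convex optimization with gradient prediction adaptivity. arXiv:2605.22191, 2026.
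\bibitem[Y.~Wang et~al.(2026)]{wangzhang} Y.~Wang, W.~Yang, S.~Yang, W.~Jiang, Y.~Wan, and L.~Zhang. From switching to dynamic regret: A simple reduction via unbiased random sequences. arXiv:2609.20968, 2026.
\bibitem[Wintenberger(2017)]{wintenberger} O.~Wintenberger. Optimal learning with Bernstein online aggregation. \emph{Machine Learning}, 106, 2017.
\bibitem[Yu et~al.(2026)]{yu} H.~Yu, Y.-H. Yan, and P.~Zhao. Improved dimension dependence for bandit convex optimization with gradient variations. arXiv:2602.04761, 2026.
\bibitem[Zhang et~al.(2018)]{zhang18} L.~Zhang, S.~Lu, and Z.-H. Zhou. Adaptive online learning in dynamic environments. In \emph{NeurIPS}, 2018.
\bibitem[Zhang(2006)]{zhang06} T.~Zhang. Information-theoretic upper and lower bounds for statistical estimation. \emph{IEEE Transactions on Information Theory}, 52(4), 2006.
\bibitem[Zhao et~al.(2021)]{zhao} P.~Zhao, G.~Wang, L.~Zhang, and Z.-H. Zhou. Bandit convex optimization in non-stationary environments. \emph{Journal of Machine Learning Research}, 22(125), 2021.
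\bibitem[Zinkevich(2003)]{zinkevich} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.
\end{thebibliography}

\end{document}
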